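# Minimax Optimal Learning of Classifiers under Delayed Feedback without a Time Window Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

We study binary classification when positive labels are revealed after a delay (*DF learning*). Yasui and Kato (2022) assume that every delay lies within a known time window and bound the estimation error of two empirical risk minimizers. Although their methods use all $N$ samples, their bounds are governed by the $M$ samples that are older than the window. We determine how much the other samples can contribute. Our estimator weights each observed positive by the inverse of the number of samples old enough to reveal its delay, and removes this weight from the few slowest positives. It needs neither a window nor a delay model. We bound its estimation error by a Rademacher complexity with explicit unequal weights, and we prove a matching minimax lower bound. The two bounds agree up to constants for every pattern of arrivals, every delay tail, and every high confidence level. They cover every class of binary classifiers under the zero-one loss and every bounded convex class under the logistic loss. Under the time window assumption, the estimator also satisfies the earlier bound up to a constant, and it can improve that bound from $N^{-1/4}$ to $N^{-1/2}$.

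## 1 Introduction

Suppose that we must train a classifier before all of its training labels have arrived. In online advertising, for instance, a click is positive if it eventually leads to a purchase, which may happen days later. A recent click without a purchase is then either a true negative or a positive that has not yet appeared. Treating such clicks as negatives biases the classifier, while discarding them may waste most of the data.

Offline methods for this problem fall into two groups. The first models the delay or estimates feature-dependent corrections for it (Chapelle, 2014; Saito et al., 2020; Wang et al., 2023). The second relies on a time window after which labels are final (He et al., 2014; Yasui et al., 2020). In the second group, Yasui and Kato (2022) proposed convDF and nnDF. Their main theorem states that, with probability $1-e^{-s}$, the estimation error of convDF is at most a constant times

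$$\mathcal R_N+\mathcal R_M+\sqrt{s/N}+\sqrt{s/M}. \tag{1}$$

Here $\mathcal R_m$ is the Rademacher complexity of the hypothesis class on $m$ samples. The bound for nnDF has an additional bias term. Training on the $M$ mature samples alone already achieves (1), so this bound shows no benefit from the other $N-M$ samples.

In this paper, we replace (1) with the optimal bound. There are four contributions:

(i) an estimator, *trimDF*, that uses no time window and has a convex objective under the logistic loss;

(ii) estimation error bounds for arbitrary bounded classes, with faster rates for convex classes and strongly convex losses (Theorem 1);

(iii) lower bounds that match for each individual class, arrival pattern, and delay tail, with no logarithmic gap (Theorem 2);

(iv) a proof that trimDF retains the guarantee (1) (Theorem 3), together with explicit rates that improve on it polynomially (Section 6).

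## 2 Problem Setting

Each sample has a feature $X\in\mathcal X$ and a true label $C\in\{-1,+1\}$. Let $\mathcal H$ be a class of functions $g:\mathcal X\to[-B,B]$, and let the loss $\ell$ be $L$-Lipschitz on $[-B,B]$. The risk and the estimation error are

$$J(g)=\mathbb E[\ell(Cg(X))],\qquad \Delta(g)=J(g)-\inf_{g'\in\mathcal H}J(g').$$

As usual, we assume that suprema are measurable and, in the upper bounds, that minimizers exist. We write $g^*$ for a minimizer of $J$ over $\mathcal H$.

Two losses receive special attention. The *affine loss* $\ell(z)=(1-z)/2$ is the zero-one loss when $\mathcal H$ is $\{-1,+1\}$-valued, and half the hinge loss when $B\le1$. The *logistic loss* is $\ell(z)=\log(1+e^{-z})$.

Throughout, $K$ is a universal constant that may change between occurrences, $\sigma_1,\sigma_2,\dots$ are independent uniform signs, and $\|Z\|_s=(\mathbb E|Z|^s)^{1/s}$ for a random variable $Z$. We write $Qf=\int f\,dQ$ and $\mathcal R_m=\mathbb E\sup_{g\in\mathcal H}m^{-1}\sum_{i\le m}\sigma_ig(X_i)$.

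### 2.1 Data Generating Process

A positive sample has a delay $D\in[0,\infty)$. For a negative sample we set $D=0$ by convention. At training time, sample $i$ has been followed for an elapsed time $E_i$. We order the samples so that $E_1\ge\dots\ge E_N\ge0$.

The temporal label $Y_i(e)$ equals $+1$ if $C_i=+1$ and $D_i\le e$, and equals $-1$ otherwise. The learner observes

$$\mathcal D=\big\{\big(X_i,\ E_i,\ (Y_i(e))_{0\le e\le E_i}\big)\big\}_{i=1}^N .$$

Integer times give the observation model of Yasui and Kato.

### 2.2 Stationarity and Delay Tail Assumptions

**Assumption 1 (Stationarity).** The triples $(X_i,C_i,D_i)$ are i.i.d. with law $P$ and are independent of the elapsed times.

We condition on the elapsed times, which may therefore be arbitrary. The delay may depend on the feature in any way.

**Assumption 2 (Delay tail).** $P(D>t)\le\phi(t)$ for all $t\ge0$, where $\phi:[0,\infty)\to[0,1]$ is nonincreasing, right-continuous, and tends to zero.

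Let $\mathcal P(\phi)$ be the set of these laws. Assumption 2 excludes no distribution, since $\phi$ may be the tail of $D$ itself, and our estimator does not use $\phi$. The time window assumption with window $\tau$ is the case $\phi(t)=\mathbf 1[t<\tau]$.

For an integer $s\ge1$, the *minimax estimation error* is

$$\mathcal M_s(\phi)=\inf\Big\{\varepsilon\ge0:\ \text{some learner }\hat g\text{ has }\sup_{P\in\mathcal P(\phi)}\Pr(\Delta(\hat g)>\varepsilon)\le e^{-s}\Big\}.$$

Like convDF and nnDF, the learners here take values in $\mathcal H$. They may be randomized and may know $\phi$.

## 3 Formulation of DF Learning without a Time Window

We first build a risk estimator that uses every observed positive, and then modify it to control its largest weights.

### 3.1 Construction of the Risk Estimator

Let $\tilde\ell(z)=\ell(z)-\ell(-z)$. As in positive-unlabeled learning (du Plessis et al., 2015), we write

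$$J(g)=\mathbb E[\ell(-g(X))]+\mathbb E\big[\mathbf 1[C=+1]\,\tilde\ell(g(X))\big].$$

The first term needs no labels. For the second, let

$$n(t)=\#\{i:E_i\ge t\},\qquad \mathcal O=\{i:C_i=+1,\ D_i\le E_i\}.$$

The set $\mathcal O$ and the delays of its members are observed. Define

$$\widehat J_0(g)=\frac1N\sum_{i=1}^N\ell(-g(X_i))+\sum_{i\in\mathcal O}\frac{\tilde\ell(g(X_i))}{n(D_i)}.$$

Since $\sum_i\mathbf 1[t\le E_i]=n(t)$, we have

$$\mathbb E\widehat J_0(g)=J(g)-\mathbb E\big[\mathbf 1[C=+1,\ D>E_1]\,\tilde\ell(g(X))\big].$$

Thus $\widehat J_0$ is unbiased whenever the oldest sample is mature.

### 3.2 Proposed Estimator

A single slow positive can receive a weight as large as one, which prevents a sharp bound at high confidence. For confidence $1-e^{-s}$, trimDF therefore proceeds as follows.

1. Remove from $\mathcal O$ the $4s$ indices with the largest delays, breaking ties arbitrarily. Remove all indices if there are fewer than $4s$. Call the remaining set $\mathcal O_s$.
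2. Return a minimizer $\hat g_s$ over $\mathcal H$ of

$$\widehat J_s(g)=\frac1N\sum_{i=1}^N\ell(-g(X_i))+\sum_{i\in\mathcal O_s}\frac{\tilde\ell(g(X_i))}{n(D_i)}.$$

Computing the weights requires only sorting. For the logistic loss, $\tilde\ell(z)=-z$, so $\widehat J_s$ is convex in $g$.

## 4 Theoretical Analysis

We define the complexity that governs the problem and then state the bounds. Proofs are in the Appendix.

### 4.1 Delay-Weighted Rademacher Complexity

Put $b_i=\phi(E_i)$ and $\Lambda(u)=\sum_{i=1}^N(u-b_i)_+$. If $\phi$ is the exact tail, $\Lambda(u)$ is the expected number of samples whose delay has elapsed and lies in the slowest fraction $u$ of the population. Define $u_0=0$ and, for $k\ge1$,

$$u_k=\max\{u\in[0,1]:\Lambda(u)\le k\},\qquad w_k=u_k-u_{k-1}.$$

This divides the population, from slow to fast, into groups of mass $w_k$. Each group supplies one such sample in expectation, except that the last may supply less.

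**Lemma 1.** *For $k\ge1$,*

$$u_k=\min\Big\{1,\ \min_{1\le m\le N}\frac{k+b_1+\dots+b_m}{m}\Big\}. \tag{2}$$

*The vector $w=(w_1,\dots,w_N)$ is a nonincreasing probability vector, and $\Lambda(u_k)=\min\{k,\Lambda(1)\}$. If $u_k<1$, then $w_k\cdot\#\{i:b_i\le u_k\}\ge1$.*

For a probability vector $v\in\mathbb R^N$ and $\lambda\ge0$, define

$$\mathfrak R_s(v,\lambda)=\sup_{g_0\in\mathcal H}\ \sup_{x_1,\dots,x_N\in\mathcal X}\Big\|\sup_{h\in\mathcal H-g_0}\sum_{k=1}^Nv_k\big\{\sigma_kh(x_k)-\lambda h(x_k)^2\big\}\Big\|_s .$$

For equal weights, this is a moment version of the worst-case Rademacher complexity when $\lambda=0$, and of the offset complexity of Liang et al. (2015) when $\lambda>0$.

### 4.2 Estimation Error Bounds

**Theorem 1 (Estimation error bound of trimDF).** *Let Assumptions 1 and 2 hold, and let $s\ge1$ be an integer. Each of the following holds with probability at least $1-e^{-s}$.*

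*(a) For every class $\mathcal H$,*
$$\Delta(\hat g_s)\le KL\,\mathfrak R_s(w,0).$$

*(b) If $\mathcal H$ is convex and $\ell$ is $\mu$-strongly convex on $[-B,B]$,*
$$\Delta(\hat g_s)\le KL\,(1+B+L/\mu)\,\mathfrak R_s(w,1).$$

**Theorem 2 (Minimax optimality).** *Let the elapsed times and $\phi$ be arbitrary, and let $s\ge2$ be an integer.*

*(a) For the affine loss and every class $\mathcal H$, with universal constants,*
$$\mathcal M_s(\phi)\asymp\mathfrak R_s(w,0).$$

*(b) For the logistic loss and every convex class $\mathcal H$, with constants depending only on $B$,*
$$\mathcal M_s(\phi)\asymp\mathfrak R_s(w,1).$$

*In both cases, trimDF attains the minimax order for every $\phi$ without knowing it.*

For $\phi(t)=\mathbf 1[t<\tau]$ and $M=n(\tau)\ge1$, formula (2) gives $M$ weights equal to $1/M$. The dependence on $M$ in (1) is therefore the price of the slowest delays that the window permits. A smaller tail spreads the weights over more samples, and trimDF benefits automatically.

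Theorem 1 takes a supremum over features, whereas (1) depends on their distribution. The next result shows that trimDF keeps this distribution-dependent guarantee.

**Theorem 3 (Bound under a time window).** *Suppose that Assumption 1 holds, $D\le\tau$ almost surely, and $M=n(\tau)\ge1$. With probability at least $1-e^{-s}$,*
$$\Delta(\hat g_s)\le KL\big(\mathcal R_M+B\sqrt{s/M}\big).$$

### 4.3 Explicit Rates

In both corollaries, $d\ge1$, $s\ge2$, and $q=\max\{d,s\}$.

**Corollary 1 (Zero-one loss).** *If $\mathcal H$ is $\{-1,+1\}$-valued with VC dimension $d$, then, with universal constants,*

$$\mathcal M_s(\phi)\asymp\Psi_q:=u_q+\Big(q\sum_{k>q}w_k^2\Big)^{1/2}.$$

*The lower bound also holds for learners that may return any binary classifier.*

**Corollary 2 (Logistic regression).** *Consider the logistic loss. If $\mathcal H$ is a convex subset of a $d$-dimensional linear space, then $\Delta(\hat g_s)\le K_B\,u_q$ with probability at least $1-e^{-s}$, where $K_B$ depends only on $B$. For $\mathcal X=\{x\in\mathbb R^d:\|x\|_1\le1\}$ and $\mathcal H=\{x\mapsto\beta^\top x:\|\beta\|_\infty\le1\}$, we have $\mathcal M_s(\phi)\asymp u_q$.*

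## 5 Related Work

We organize earlier results by how they use samples whose labels are not final. Table 1 summarizes the closest guarantees.

First, time window regression (TW; He et al., 2014) discards these samples. FSIW (Yasui et al., 2020) keeps them and estimates importance weights from older data. convDF and nnDF keep them and add a correction averaged over the $M$ mature samples, which produces the $M$-dependent terms in (1). Saito et al. (2020) and Wang et al. (2023) use feature-dependent propensities or label corrections that have to be learned. Badanidiyuru et al. (2021) split the label into delay buckets, so that each bucket can use the samples old enough for it. The estimator $\widehat J_0$ shares this idea.

Second, the weight $1/n(D_i)$ is an instance of inverse probability of censoring weighting (Robins and Rotnitzky, 1992). Goldberg (2019) and Ausset et al. (2022) analyze risk minimization with such weights under positivity conditions on the censoring time. We need no positivity condition. Removing a number of extreme observations proportional to $s$ is borrowed from trimmed mean estimation (see Lugosi and Mendelson, 2021).

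Third, Gaikwad (2026) studies VC classes in a different observation model, with one common window inside which either label can be revealed. The upper bound there uses an oracle for the label posterior. It matches the lower bound up to logarithms on a particular family of instances.

Finally, our treatment of curvature builds on the offset symmetrization of Liang et al. (2015), developed further by Vijaykumar (2021) and Kanade et al. (2022). For the square loss without delays, Theorem 13 of Liang et al. bounds the minimax regret below by a difference of two offset complexities. Our lower bound also starts from a difference. The main step, Lemma 4, shows that the subtracted term is a small fraction of the complexity for every convex class and every weight vector. The expression $\Psi_q$ is familiar from the theory of Rademacher sums (Montgomery-Smith, 1990).

**Table 1.** Guarantees for offline learning with delayed labels.

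| Method | Required knowledge | Guarantee | Matching lower bound |
|---|---|---|---|
| TW | Time window | Rate of $M$ samples | Not given |
| FSIW | Time window | Consistency | Not given |
| convDF, nnDF | Time window | (1), plus a bias term for nnDF | Not given |
| Gaikwad (2026) | Label posterior | VC bound | On one family, up to logarithms |
| trimDF | None | Theorems 1 and 3 | Theorem 2 |

## 6 Examples

We evaluate the bounds for growing traffic and exponential delays. Let $E_i=\log(N/i)$ and $\phi(t)=e^{-\theta t}$ with $\theta>0$, so that $b_i=(i/N)^\theta$. Put $\alpha=\theta/(1+\theta)$. Constants in this section depend on $\theta$, and $q/N$ is at most a small constant.

### 6.1 Optimal Rates

By (2), $u_k\asymp(k/N)^\alpha$ for $k\le N$. Monotonicity gives $w_k\le u_k/k$. Lemma 1 gives $w_k\ge1/(Nu_k^{1/\theta})$ for $k<\Lambda(1)$, and $\Lambda(1)\asymp N$. Hence

$$\sum_{k>q}w_k^2\asymp N^{-2\alpha}\sum_{q<k\le N}k^{2\alpha-2}.$$

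The corollaries now give the following minimax rates.

| | $\theta<1$ | $\theta=1$ | $\theta>1$ |
|---|---|---|---|
| Zero-one loss | $(q/N)^\alpha$ | $\sqrt{(q/N)\log(N/q)}$ | $\sqrt{q/N}$ |
| Logistic regression | $(q/N)^\alpha$ | $\sqrt{q/N}$ | $(q/N)^\alpha$ |

For $\theta>1$, delay costs only a constant factor under the zero-one loss, while logistic regression falls polynomially short of its usual rate $q/N$. No single effective sample size describes both problems.

### 6.2 Comparison with Time Window Methods

Impose also the window $\tau=\frac12\log N$, which is half the collection period, as Yasui and Kato permit. Then $M=\lfloor\sqrt N\rfloor$, and (1) has order $N^{-1/4}$ for fixed $d$ and $s$. For $\theta>1$, the zero-one estimation error of trimDF is $O(N^{-1/2})$.

Tuning the window of TW does not recover the rates of Section 6.1. Suppose that a learner uses only the $m=n(t)$ samples with $E_i\ge t$ and their labels up to time $t$. For these reduced data, $u_k=\min\{1,\phi(t)+k/m\}$. By Corollary 1, its worst-case zero-one error is at least of order $\min\{1,\phi(t)+\sqrt{q/m}\}$. Since $\phi(t)\ge(m/N)^\theta$, this is at least of order $(q/N)^{\theta/(1+2\theta)}$ for every fixed choice of $t$. That is polynomially slower than trimDF for every $\theta$.

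## 7 Conclusion

We characterized the minimax estimation error of DF learning by a delay-weighted Rademacher complexity and attained it without a time window. The gain over (1) can be polynomial when mature samples are scarce.

The characterization concerns learners with values in $\mathcal H$, except in Corollary 1, and its logistic constants deteriorate exponentially in $B$. The hard distributions have feature-dependent delays, so a correct delay model may allow faster rates. Removing stationarity is a natural next question.

## Appendix A. Auxiliary Results

We first state the standard inequalities that we use. See Ledoux and Talagrand (1991), Boucheron et al. (2013), and Tsybakov (2009).

**Proposition 1.**

1. *(McDiarmid) If $Z$ is a function of independent variables and changing the $i$th one changes $Z$ by at most $c_i$, then $\Pr(Z-\mathbb EZ\ge t)\le\exp(-2t^2/\sum_ic_i^2)$ for $t>0$.*
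2. *(Talagrand) For nonempty $A\subset\{-1,+1\}^N$, the Euclidean distance $\delta$ from $\sigma$ to the convex hull of $A$ satisfies $\mathbb Ee^{\delta^2/16}\le1/\Pr(\sigma\in A)$.*
3. *(Khintchine) $\mathbb E|\sum_kv_k\sigma_k|\ge(\frac12\sum_kv_k^2)^{1/2}$.*
4. *(Dudley, Haussler) For a $\{-1,+1\}$-valued class of VC dimension $d$ and any points $x_k$, we have $\mathbb E\sup_g\sum_kv_k\sigma_kg(x_k)\le K(d\sum_kv_k^2)^{1/2}$.*
5. *(Bretagnolle–Huber) $Q(A)+Q'(A^c)\ge\frac12e^{-\mathrm{KL}(Q,Q')}$ for all probability measures $Q,Q'$ and events $A$.*

In the next two lemmas, either $\lambda=0$ or $\mathcal H$ is convex. Suprema over $h$ range over $\mathcal H-g_0$ for a fixed $g_0\in\mathcal H$. They are nonnegative because $h=0$ is allowed.

**Lemma 2 (Comparison of weights).** *Let $v$ be a nonincreasing probability vector, extended by zeros, and let $Q$ be any probability measure on $\mathcal X$.*

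*(a) For $t\ge1$, $\ \mathfrak R_s(v,\lambda/t)\le t\,\mathfrak R_s(v,\lambda)$.*

*(b) If $v'$ is a nonincreasing probability vector whose partial sums are at most those of $v$, then $\mathfrak R_s(v',\lambda)\le\mathfrak R_s(v,\lambda)$.*

*(c) If $0\le a_k\le v_k$ for all $k$, then, for any points $x_k$,*
$$\Big\|\sup_h\Big[\sum_ka_k\{\sigma_kh(x_k)-\lambda h(x_k)^2\}-\lambda Qh^2\Big]\Big\|_s\le\mathfrak R_s(v,\lambda).$$

*(d) If $\lambda\le1/(4B)$, then every $h\in\mathcal H-g_0$ satisfies*
$$(v_1+\dots+v_s)\|h\|_\infty\le4\mathfrak R_s(v,\lambda)+2\lambda Qh^2.$$

*Proof.* (a) The case $\lambda=0$ is immediate. Otherwise, $h/t\in\mathcal H-g_0$ by convexity, and
$$\sigma_kh-(\lambda/t)h^2=t\{\sigma_k(h/t)-\lambda(h/t)^2\}.$$

(b) The function $v\mapsto\mathfrak R_s(v,\lambda)$ is convex and invariant under permutations. Since $v$ majorizes $v'$, the vector $v'$ is a convex combination of permutations of $v$.

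(c) Independently for each $k$ with $v_k>0$, set $(\epsilon_k,\xi_k)=(1,x_k)$ with probability $a_k/v_k$. Otherwise set $\epsilon_k=0$ and draw $\xi_k\sim Q$. For fixed $\sigma$ and $h$,

$$\mathbb E_{\epsilon,\xi}\sum_kv_k\{\epsilon_k\sigma_kh(\xi_k)-\lambda h(\xi_k)^2\}=\sum_ka_k\{\sigma_kh(x_k)-\lambda h(x_k)^2\}-\lambda\Big(1-\sum_ka_k\Big)Qh^2.$$

By Jensen's and Minkowski's inequalities, the norm in (c) is at most

$$\mathbb E_{\epsilon,\xi}\Big\|\sup_h\sum_kv_k\{\epsilon_k\sigma_kh(\xi_k)-\lambda h(\xi_k)^2\}\Big\|_s,$$

where the inner norm is over $\sigma$. For fixed $\epsilon$, the vector $(\epsilon_k\sigma_k)_k$ is a conditional expectation of $\sigma$. Jensen's inequality therefore lets us replace each $\epsilon_k$ by one.

(d) Fix $x$. Apply (c) with $a_k=v_k\mathbf 1[k\le s]$ and $x_k=x$. With probability at least $2^{-s}$, all the relevant signs satisfy $\sigma_kh(x)=|h(x)|$. Hence
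$$(v_1+\dots+v_s)\big(|h(x)|-\lambda h(x)^2\big)-\lambda Qh^2\le2\mathfrak R_s(v,\lambda).$$
Since $|h|\le2B$, we have $\lambda h(x)^2\le|h(x)|/2$, and the claim follows. ∎

The next lemma adapts the offset symmetrization of Liang et al. (2015) to random weights.

**Lemma 3 (Symmetrization).** *Let $(V_i,X_i,C_i)$ be independent triples with bounded $V_i\ge0$. Put $\widehat Pf=\sum_iV_if(X_i,C_i)$ and $\overline P=\mathbb E\widehat P$, and suppose that $\overline P\le P$ as measures on $(x,c)$. Let $f_h(x,c)=\psi_{x,c}(h(x))$, where each $\psi_{x,c}$ is 1-Lipschitz and vanishes at zero. If $\lambda\le1/(8B)$, then*

$$\Big\|\sup_h\big[(\overline P-\widehat P)f_h-8\lambda Ph^2\big]\Big\|_s\le4\Big\|\sup_h\Big[\sum_iV_i\{\sigma_ih(X_i)-\lambda h(X_i)^2\}-\lambda Ph^2\Big]\Big\|_s .$$

*Proof.* Put $F_h=f_h-2\lambda h^2$. Since $\overline Ph^2\le Ph^2$, the bracket on the left is at most
$$(\overline P-\widehat P)F_h-2\lambda(\overline P+\widehat P)h^2-4\lambda Ph^2.$$
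By Jensen's inequality, we may replace $\overline P$ with an independent copy of $\widehat P$. Randomly exchanging each triple with its copy inserts signs in the first term and leaves the other terms unchanged. The triangle inequality then gives the bound

$$2\Big\|\sup_h\Big[\sum_iV_i\{\sigma_iF_h(X_i,C_i)-2\lambda h(X_i)^2\}-2\lambda Ph^2\Big]\Big\|_s .$$

As a function of $h(x)$, the quantity $F_h(x,c)$ vanishes at zero and has Lipschitz constant at most $1+8\lambda B\le2$. It remains to replace $F_h$ by $2h$, which is the contraction argument of Ledoux and Talagrand. Condition on everything except $\sigma_i$, let $A(h)$ collect the other terms, and put

$$a_\pm=\sup_h[A(h)\pm V_iF_h(X_i,C_i)],\qquad a'_\pm=\sup_h[A(h)\pm2V_ih(X_i)].$$

The Lipschitz property gives $a_++a_-\le a'_++a'_-$, and $|F_h|\le2|h|$ gives $\max a_\pm\le\max a'_\pm$. Thus $\Phi(a_+)+\Phi(a_-)\le\Phi(a'_+)+\Phi(a'_-)$ for every convex nondecreasing $\Phi$. Apply this with $\Phi(z)=(z_+)^s$ to each $i$ in turn. ∎

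The last lemma shows that a sparse random subset of the signs carries only a small fraction of the complexity. Repeating points enlarges the linear term by Khintchine's inequality, a standard device, but it also enlarges the quadratic term. We cancel the second effect by averaging independent maximizers.

Write $\sigma_I$ for the vector that equals $\sigma$ on $I$ and zero elsewhere.

**Lemma 4 (Thinning).** *Let $\mathcal H$ be convex. Fix $\nu\ge0$, $g_0\in\mathcal H$, and $x_1,\dots,x_N$, and define*

$$f(a)=\sup_{h\in\mathcal H-g_0}\sum_kw_k\{a_kh(x_k)-\nu h(x_k)^2\},\qquad a\in\mathbb R^N. \tag{3}$$

*Let $R\ge19$ be odd. Let $I\subset\{1,\dots,N\}$ be random and independent of $\sigma$. Suppose that $\Pr(k\in I)\le1/R$ for every $k$, and that the $j$th smallest element of $I$, whenever it exists, is at least $jR^2$. Then*
$$\mathbb Ef(\sigma_I)\le\sqrt{2/R}\ \mathfrak R_1(w,\nu).$$

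*Proof.* Take independent copies $I_1,\dots,I_R$ of $I$ and independent signs $\sigma_{p,k,l}$ for $p,l\le R$ and $k\le N$. Let $\sigma^p_k$ be the sign of $\sum_l\sigma_{p,k,l}$. The modulus of this sum is independent of all the signs $\sigma^{p'}_{k'}$ and has mean $\rho\ge\sqrt{R/2}\ge3$.

Using one fixed rule, choose $h_p$ that attains $f(\sigma^p_{I_p})$ within $\varepsilon$. Put $Q=\sum_kw_k\delta_{x_k}$ and

$$\mathsf A=\mathbb E\sum_{k\in I_1}w_k\sigma^1_kh_1(x_k),\qquad \mathsf V=\mathbb E\,Qh_1^2.$$

Then $\mathsf A-\nu\mathsf V\ge\mathbb Ef(\sigma_I)-\varepsilon$.

Let $\mathbb E_\sigma$ denote expectation given the sets, and define

$$g_1=g_0+\frac1R\sum_p\mathbb E_\sigma h_p,\qquad \bar h=\frac1R\sum_p(h_p-\mathbb E_\sigma h_p).$$

By convexity, $g_1\in\mathcal H$ and $\bar h\in\mathcal H-g_1$. The function $g_1$ depends only on the sets.

Give each triple $(p,k,l)$ with $k\in I_p$ the point $x_k$ and the weight $w_k$. For each $j$, at most $R^2$ triples have $k$ equal to the $j$th smallest element of $I_p$. Assign them distinct positions in $((j-1)R^2,jR^2]$. Each triple's position is at most its $k$, so its weight is at most the entry of $w$ at that position. Lemma 2(c), applied given the sets with center $g_1$, yields

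$$\mathfrak R_1(w,\nu)\ge\mathbb E\Big[\sum_{p}\sum_{k\in I_p}\sum_lw_k\{\sigma_{p,k,l}\bar h(x_k)-\nu\bar h(x_k)^2\}-\nu Q\bar h^2\Big].$$

Given the sets, the $h_p$ are independent. The linear part therefore has expectation $\rho\mathsf A$, and $\mathbb E_\sigma\bar h^2\le R^{-2}\sum_p\mathbb E_\sigma h_p^2$ pointwise. It follows that $\mathbb EQ\bar h^2\le\mathsf V/R$ and

$$\mathbb E\sum_p\sum_{k\in I_p}\sum_lw_k\bar h(x_k)^2\le\frac1R\sum_{p,p'}\mathbb E\sum_{k\in I_p}w_kh_{p'}(x_k)^2\le2\mathsf V.$$

In the last step, each term with $p=p'$ is at most $\mathsf V$. Each other term is at most $\mathsf V/R$, because $I_p$ is independent of $h_{p'}$. Hence

$$\mathfrak R_1(w,\nu)\ge\rho\mathsf A-3\nu\mathsf V\ge\rho(\mathsf A-\nu\mathsf V)\ge\rho\big(\mathbb Ef(\sigma_I)-\varepsilon\big).$$

Let $\varepsilon\to0$. ∎

## Appendix B. Proofs of the Main Results

For $u\in(0,1)$, put $\phi^{-1}(u)=\min\{t\ge0:\phi(t)\le u\}$. If $U$ is uniform on $(0,1)$, then $\phi^{-1}(U)$ has tail $\phi$. Moreover,

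$$\phi^{-1}(u)\le E_i\iff u\ge b_i,\qquad n(\phi^{-1}(u))=\#\{i:b_i\le u\}. \tag{4}$$

### B.1 Proof of Lemma 1

The $b_i$ are nondecreasing, so $\Lambda(u)=\max_{0\le m\le N}(mu-b_1-\dots-b_m)$. This proves (2).

The right side of (2) is nondecreasing and concave in $k$, and is nonnegative at $k=0$. Hence the $w_k$ are nonnegative and nonincreasing. Since $\Lambda(1)\le N$, we have $u_N=1$.

Continuity of $\Lambda$ and $\Lambda(0)=0$ give $\Lambda(u_k)=\min\{k,\Lambda(1)\}$. If $u_k<1$, then
$$1=\Lambda(u_k)-\Lambda(u_{k-1})\le w_k\cdot\#\{i:b_i\le u_k\}.\qquad∎$$

### B.2 Proof of Theorem 1

Replacing $\phi$ by the exact tail of $D$ can only decrease each $u_k$. By Lemma 2(b), we may thus assume that $\phi$ is the exact tail. Enlarging the probability space, write $D_i=\phi^{-1}(U_i)$, where the $(X_i,C_i,U_i)$ are i.i.d. and $U_i$ is uniform.

Take $\lambda=0$ for part (a) and $\lambda=\min\{1,1/(8B),\mu/(240L)\}$ for part (b). Abbreviate $\mathfrak R=\mathfrak R_s(w,\lambda)$.

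Call $i$ *exposed* if $U_i\ge b_i$, so that $\mathcal O$ is the set of exposed positives. By (4) and Lemma 1, for $k\ge1$,

$$U_i>u_k\ \Longrightarrow\ 1/n(D_i)\le w_k. \tag{5}$$

Let $H_k$ count the exposed indices with $U_i\le u_k$. It is a sum of independent Bernoulli variables with total mean $\Lambda(u_k)\le k$. Markov's inequality for $e^{H_k}$ gives

$$\Pr(H_k\ge t)\le e^{(e-1)k-t}. \tag{6}$$

**Step 1: two empirical processes.** For $h=g-g^*$, define

$$f^1_h=\frac{\ell(-g)-\ell(-g^*)}L,\qquad f^2_h=\mathbf 1[c=+1]\,\frac{\tilde\ell(g)-\tilde\ell(g^*)}{2L}.$$

Both have the form required in Lemma 3. Let $P_N$ be the ordinary empirical measure, and let $\widehat P$ use the weights
$$V_i=\mathbf 1[i\text{ is exposed and }U_i>u_s]/n(D_i),$$
where $V_i=0$ if the indicator vanishes. By (4) and (5), $\overline Pf=\mathbb E[f(X,C)\mathbf 1[U>u_s]]$. Define

$$Z_1=\sup_h\big[(P-P_N)f^1_h-8\lambda Ph^2\big],\qquad Z_2=\sup_h\big[(\overline P-\widehat P)f^2_h-8\lambda Ph^2\big].$$

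Lemma 3 and Lemma 2(c), applied with equal weights, followed by Lemma 2(b), give $\|Z_1\|_s\le4\mathfrak R$.

**Step 2: the random weights.** Let $m$ be the least positive integer such that $H_{k+1}\le mk$ for all $k\ge s$. List the nonzero $V_i$ in increasing order of $U_i$ as $v_1,v_2,\dots$. We claim that
$$v_j\le w_k\quad\text{for }k=\lceil j/m\rceil.$$
If $k\le s$, then $v_j\le w_s\le w_k$ by (5). If $k>s$, then $j>m(k-1)\ge H_k$. The $j$th listed sample therefore has $U_i>u_k$, and (5) applies again.

Split the list by the residue of $j$ modulo $m$. Each of the $m$ sublists is dominated coordinatewise by $w$. Give each sublist a share $1/m$ of the term $-\lambda Ph^2$, and apply Lemma 2(c) with $\lambda/m$. Given the samples, the $L_s$ norm of the supremum on the right of Lemma 3 is then at most
$$m\,\mathfrak R_s(w,\lambda/m)\le m^2\mathfrak R .$$

For integers $t\ge5$, (6) gives
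$$\Pr(m>t)\le\sum_{k\ge s}e^{(e-1)(k+1)-tk}\le2e^{-(t-4)s}.$$
Thus $\|m^2\|_s\le25+2\sum_{t\ge5}(t+1)^2e^{-(t-4)}\le K$, and $\|Z_2\|_s\le K\mathfrak R$. By Markov's inequality, with probability at least $1-e^{-s}/2$,

$$Z_1+2Z_2\le K\mathfrak R. \tag{7}$$

**Step 3: trimming.** By (6), $H_s<4s$ with probability at least $1-e^{-s}/2$. On this event, the sets $\mathcal O_s$ and $\mathcal O'=\{i\in\mathcal O:U_i>u_s\}$ differ in at most $8s$ indices.

Each of these indices has $1/n(D_i)\le w_s$. For $i\in\mathcal O'$, this is (5). If $i\in\mathcal O_s\setminus\mathcal O'$, then exactly $4s$ indices were removed, and one of them, say $j$, has $U_j>u_s$. Since $D_i\le D_j$, we get $1/n(D_i)\le1/n(D_j)\le w_s$. Consequently, for every $h$,

$$Pf_h^2-\sum_{i\in\mathcal O_s}\frac{f_h^2(X_i,C_i)}{n(D_i)}\le(\overline P-\widehat P)f_h^2+(u_s+8sw_s)\|h\|_\infty .$$

Because $sw_s\le u_s$, Lemma 2(d) bounds the last term by $36\mathfrak R+18\lambda Ph^2$.

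**Step 4: conclusion.** Put $h=\hat g_s-g^*$. Since $\widehat J_s(\hat g_s)\le\widehat J_s(g^*)$, on the two events above,

$$\begin{aligned}\Delta(\hat g_s)&\le L(P-P_N)f_h^1+2L\big[(\overline P-\widehat P)f_h^2+36\mathfrak R+18\lambda Ph^2\big]\\&\le L(Z_1+2Z_2+72\mathfrak R)+60L\lambda Ph^2\\&\le KL\mathfrak R+60L\lambda Ph^2.\end{aligned}$$

For $\lambda=0$, this is part (a). In part (b), strong convexity and the optimality of $g^*$ over a convex class give $\Delta(\hat g_s)\ge\frac\mu2Ph^2$. The last term is then at most $\Delta(\hat g_s)/2$. Finally, $\mathfrak R\le\mathfrak R_s(w,1)/\lambda$ by Lemma 2(a). ∎

### B.3 Proof of Theorem 2

The upper bounds follow from Theorem 1. We prove the two lower bounds together.

In part (a), replace $\mathcal H$ by its convex hull. This leaves $\inf J$ unchanged, admits more learners, and does not decrease $\mathfrak R_s$. We may therefore assume that $\mathcal H$ is convex in both parts. Set
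$$(\lambda,\mu)=(0,\tfrac12)\ \text{ in (a)},\qquad(\lambda,\mu)=\big(1,\ e^B/(1+e^B)^2\big)\ \text{ in (b)}.$$

Let $c_0=1/150$, and let $R\ge19$ be the least odd integer with $\sqrt{2/R}\le\mu c_0/40$. Put

$$\kappa=\frac1{30R^2},\qquad\nu=\frac\lambda\kappa,\qquad r=\mathfrak R_s(w,\nu),\qquad\varepsilon=\frac{\kappa c_0r}8.$$

Then $\kappa\le\mu$, and $r\ge\kappa\mathfrak R_s(w,\lambda)$ by Lemma 2(a). We may assume $r>0$. It suffices to show that every learner has $\Pr(\Delta(\hat g)\ge\varepsilon)>e^{-s}$ under some law in $\mathcal P(\phi)$.

Choose $g_0$ and $x_1,\dots,x_N$ such that the function $f$ in (3) satisfies $\|f(\sigma)\|_s\ge r/2$. Put $Q=\sum_kw_k\delta_{x_k}$.

**Step 1: the hard distributions.** Let $\eta_k=1/2$ in (a) and $\eta_k=1/(1+e^{-g_0(x_k)})$ in (b). In both cases $\eta_k\in[\mu,1-\mu]$.

For $a\in[-1,1]^N$, define $P_a$ as follows. Draw $U$ uniformly, and say that the sample lies in group $k$ if $U\in(u_{k-1},u_k]$. In group $k$, set $X=x_k$ and take $C=+1$ with probability $\eta_k+\kappa a_k/2$. Give a positive sample the delay $\phi^{-1}(U)$. Then $P_a\in\mathcal P(\phi)$.

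By (4), the data depend on $C_i$ only if $U_i\ge b_i$. We again call these samples exposed. By Lemma 1, each group contains at most one exposed sample in expectation.

Write $J_a$ and $\Delta_a$ for the risk and estimation error under $P_a$. For the logistic loss, the conditional risk at positive probability $\eta$ is $\log(1+e^z)-\eta z$, whose second derivative lies in $[\mu,1]$ on $[-B,B]$. Taylor's formula in (b), and direct calculation in (a), give

$$J_a(g_0)-J_a(g_0+h)=\frac\kappa2\sum_kw_ka_kh(x_k)-\Gamma(h),\qquad\frac{\mu\lambda}2Qh^2\le\Gamma(h)\le\frac\lambda2Qh^2,$$

where $\Gamma$ does not depend on $a$. Let $G(a)\ge0$ be the supremum of this expression over $h$. The scaling used in Lemma 2(a) shows that
$$\frac\kappa2f(a)\le G(a)\le\frac\kappa{2\mu}f(a).$$
We have $\Delta_a(g)=G(a)-[J_a(g_0)-J_a(g)]$, and the bracket is affine in $a$. Hence every $g\in\mathcal H$ satisfies

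$$\Delta_a(g)+\Delta_{a'}(g)\ge G(a)+G(a')-2G\Big(\frac{a+a'}2\Big)\ge\frac\kappa2f(a)-\frac\kappa\mu f\Big(\frac{a+a'}2\Big). \tag{8}$$

**Step 2: a dichotomy.** Let $m_f$ be a median of $f(\sigma)$, and let
$$t_f=\max\Big\{f(a):a\in[-1,1]^N,\ \sum_ka_k^2\le s\Big\}.$$
The function $f$ is convex and nonnegative, and $f(0)=0$. Replacing $h$ by $h/t$ shows that $f(ta)\le t^2f(a)$ for $t\ge1$. Thus $f(y+z)\le2f(y)+2f(z)$.

Apply Talagrand's inequality to $A=\{\sigma:f(\sigma)\le m_f\}$. Write $\sigma=y+z$, where $y$ is the nearest point in the convex hull of $A$. Then $f(y)\le m_f$, each $|z_k|\le2$, and $z$ has Euclidean length $\delta$. Therefore
$$f(\sigma)\le2m_f+2\max\{4,\delta^2/s\}\,t_f.$$
The bound $\mathbb Ee^{\delta^2/16}\le2$ implies $\|\delta^2\|_s\le16(2\,s!)^{1/s}\le32s$. It follows that $r/2\le2m_f+72t_f$. So either $t_f\ge c_0r$ or $m_f\ge c_0r$.

**Step 3: the case $t_f\ge c_0r$.** Let $a$ attain $t_f$. By (8) with $a'=-a$, no $g$ has both $\Delta_a(g)<\varepsilon$ and $\Delta_{-a}(g)<\varepsilon$.

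Reveal to the learner all the $U_i$ and the labels of the exposed samples. These determine the data. The divergence between Bernoulli laws with means $p$ and $p'$ is at most $(p-p')^2/(p'(1-p'))$. Each exposed sample in group $k$ therefore contributes at most $4\kappa^2a_k^2/\mu$. The total divergence between the experiments under $P_a$ and $P_{-a}$ is at most
$$\sum_k4\kappa^2a_k^2/\mu\le4\kappa s.$$
By the Bretagnolle–Huber inequality, under one of the two laws the error is at least $\varepsilon$ with probability at least $\frac14e^{-4\kappa s}$. This exceeds $e^{-s}$ because $s\ge2$ and $\kappa\le1/20$.

**Step 4: the case $m_f\ge c_0r$.** Draw $\sigma$ uniformly and sample from $P_\sigma$ as follows. Mark each sample independently with probability $\kappa$. A marked sample in group $k$ receives the label $\sigma_k$. An unmarked one is positive with probability $(\eta_k-\kappa/2)/(1-\kappa)$, independently of $\sigma$. The resulting positive probability is $\eta_k+\kappa\sigma_k/2$, as required.

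Let $\omega$ collect all the randomness other than $\sigma$, including that of the learner. Let $I=I(\omega)$ be the set of groups that contain a marked, exposed sample. The output $\hat g$ is a function of $(\omega,\sigma_I)$.

Obtain $\sigma'$ by reversing the signs of $\sigma$ outside $I$. The pair $(\omega,\sigma')$ has the same law as $(\omega,\sigma)$ and produces the same output. Thus $\Delta_\sigma(\hat g)$ and $\Delta_{\sigma'}(\hat g)$ have the same law. Also, $(\sigma+\sigma')/2=\sigma_I$.

We next show that $I$ is sparse. We have $\Pr(k\in I)\le\kappa\le1/R$. The number of marked, exposed samples in the first $jR^2$ groups is a sum of independent Bernoulli variables with total mean at most $\kappa jR^2=j/30$. A union bound over sets of $j$ samples gives

$$\Pr\big(|I\cap[1,jR^2]|\ge j\text{ for some }j\ge1\big)\le\sum_{j\ge1}\frac{(j/30)^j}{j!}\le\sum_{j\ge1}\Big(\frac e{30}\Big)^j<\frac1{10}.$$

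Set $I'=\varnothing$ on this event and $I'=I$ otherwise. Lemma 4 applies to $I'$. Since $\mathfrak R_1\le\mathfrak R_s$, it gives $\mathbb Ef(\sigma_{I'})\le\mu c_0r/40$. By Markov's inequality, $f(\sigma_{I'})\le\mu c_0r/4$ with probability at least $9/10$.

With probability at least $\frac12-\frac1{10}-\frac1{10}=0.3$, we therefore have both $f(\sigma)\ge c_0r$ and $f(\sigma_I)\le\mu c_0r/4$. On this event, (8) gives
$$\Delta_\sigma(\hat g)+\Delta_{\sigma'}(\hat g)\ge\kappa c_0r/4=2\varepsilon.$$
The two summands have the same law, so $\Pr(\Delta_\sigma(\hat g)\ge\varepsilon)\ge0.15>e^{-2}\ge e^{-s}$. The same bound holds for at least one fixed value of $\sigma$. ∎

### B.4 Proof of Theorem 3

Since $\Delta\le2LB$, we may assume $s\le M$. Every weight is at most $1/M$, so trimming changes $\widehat J_0(g)-\widehat J_0(g^*)$ by at most $16LBs/M$. Hence

$$\Delta(\hat g_s)\le Z+16LB\sqrt{s/M},\qquad Z=\sup_g\big[(J-\widehat J_0)(g)-(J-\widehat J_0)(g^*)\big].$$

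If $D_i\le E_i$, then $n(D_i)\ge\max\{i,M\}$. Changing sample $i$ thus changes $Z$ by at most $12LB/\max\{i,M\}$. Since $\sum_i\max\{i,M\}^{-2}\le2/M$, McDiarmid's inequality gives $Z\le\mathbb EZ+12LB\sqrt{s/M}$ with probability at least $1-e^{-s}$.

Put $V_i=\mathbf 1[D_i\le E_i]/n(D_i)$. Because $\widehat J_0$ is unbiased, symmetrization and contraction give

$$\mathbb EZ\le2L\mathcal R_N+4L\,\Xi,\qquad\Xi=\mathbb E\sup_g\sum_i\sigma_iV_ig(X_i).$$

Averaging over subsets of size $M$ shows that $\mathcal R_N\le\mathcal R_M$.

To bound $\Xi$, retain sample $i$ with probability $MV_i\le1$, and let $\xi_i$ indicate retention. Jensen's inequality gives $M\Xi\le\mathbb E\sup_g\sum_i\sigma_i\xi_ig(X_i)$. Now replace each of these independent centered summands by a sum of independent copies, whose number is Poisson with mean one. Given the first copy, the mean of this sum is $1-e^{-1}$ times that copy. By Jensen's inequality, the new expected supremum is at least $(1-e^{-1})M\Xi$.

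The retained features now form a Poisson process with intensity $\sum_i\mathbb E[MV_i\mathbf 1[X_i\in\cdot\,]]=MP_X$. They are therefore an i.i.d. sample whose size $\Pi$ is Poisson with mean $M$. The sequence $m\mathcal R_m$ is nondecreasing and subadditive, so
$$(1-e^{-1})M\Xi\le\mathbb E\lceil\Pi/M\rceil\,M\mathcal R_M\le2M\mathcal R_M.$$
Thus $\mathbb EZ\le18L\mathcal R_M$. ∎

### B.5 Proof of Corollary 1

By Theorem 2(a), it suffices to show that $\mathfrak R_s(w,0)\asymp\Psi_q$.

For the upper bound, the first $q$ terms contribute at most $2u_q$. By parts 4 and 1 of Proposition 1, the supremum of the remaining terms has $L_s$ norm at most $K(\sqrt d+\sqrt s)(\sum_{k>q}w_k^2)^{1/2}$.

For the lower bound, let $T_j=\sum_{k\equiv j\ (\mathrm{mod}\ q)}w_k\sigma_k$ for $1\le j\le q$. Since $w$ is nonincreasing,
$$\mathbb ET_j^2\ge\max\Big\{w_j^2,\ \frac1q\sum_{k>q}w_k^2\Big\}.$$
Khintchine's inequality gives $\sum_j\mathbb E|T_j|\ge\Psi_q/(2\sqrt2)$.

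If $q=d$, place the $j$th residue class on the $j$th point of a shattered set. The supremum then has expectation $\sum_j\mathbb E|T_j|$.

If $q=s$, place all indices on one shattered point and take $g_0=-1$ there. The supremum equals $2(\sum_jT_j)_+$. Write each $T_j$ as $|T_j|$ times an independent uniform sign. These signs are all positive with probability $2^{-s}$, so the $L_s$ norm is at least $\sum_j\mathbb E|T_j|$.

Both constructions use only a shattered set. The restriction of $\mathcal H$ to that set contains every binary classifier on it. Applying Theorem 2(a) to this restriction proves the last assertion. ∎

### B.6 Proof of Corollary 2

In $\mathfrak R_s(w,1)$, the first $q$ terms contribute at most $2Bu_q$. The vectors $(\sqrt{w_k}\,h(x_k))_{k>q}$ lie in a subspace of dimension at most $d$. Let $\Pi$ be the orthogonal projection onto it, and let $y=(\sqrt{w_k}\,\sigma_k)_{k>q}$. Completing the square bounds the remaining supremum by $\frac14|\Pi y|^2$, where $|\cdot|$ is the Euclidean norm.

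The coordinates of $y$ are independent, symmetric, and bounded by $\sqrt{w_q}$. Hence $y$ is dominated in convex order by $\sqrt{\pi w_q/2}$ times a standard Gaussian vector. Since $\|\chi_d^2\|_s\le d+2s$,

$$\big\|\tfrac14|\Pi y|^2\big\|_s\le\frac\pi8w_q(d+2s)\le2qw_q\le2u_q.$$

Theorem 1(b) now gives the upper bound.

For the lower bound, take $g_0=0$ and $x_k=0$ for $k>q$. If $q=d$, let $x_k$ be the $k$th basis vector for $k\le\min\{q,N\}$. The supremum then equals $u_q/4$. If $q=s$, let all these $x_k$ equal the first basis vector. The supremum then equals $u_q/4$ with probability at least $2^{-s}$. In both cases $\mathfrak R_s(w,1)\ge u_q/8$, and Theorem 2(b) completes the proof. ∎
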